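\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\cN}{\mathcal N}\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\EE}{\mathbb E}
\newcommand{\Qss}{Q_{\mathrm{ss}}}
\newcommand{\ket}[1]{\lvert #1\rangle}\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{The private-capacity threshold of\\ large random mixed-unitary channels}
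\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Signed lifts certify zero private capacity for some channels that are not antidegradable. We show that they determine the private-capacity threshold of random mixed-unitary channels in large dimension $d$. The channel applies an error $U_e$ with a prescribed probability $p_e$, and the errors are drawn independently from a unitary $1$-design, such as the Haar measure or the Pauli group. We assume that the law of $x=\log_d(1/p_e)$ converges as $d\to\infty$. With probability tending to one, the private capacity is exactly zero if the limit law satisfies $\Pr(x\le1-t)<\Pr(x>1+t)$ for every $t\in[0,1]$. It is of order $\log d$ if $\Pr(x<1-t)>\Pr(x\ge1+t)$ for some such $t$. These cases cover an open dense set of limit laws. Antidegradability requires the much stronger condition $\Pr(x\ge2)\ge1/2$. The converse rests on an explicit signed lift, valid in every dimension, which pairs the components of a channel according to their contraction coefficients. We also determine, to leading order in $\log d$, the single-use coherent and private informations and the quantum capacity with symmetric side channels. For every limit law, this gives at least one of the two unassisted capacities to leading order.
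\end{abstract}

\section{Introduction}\label{sec:intro}
A quantum channel $\cN$ carries classical messages that stay secret from its environment at every rate below its private capacity \cite{CWY,Devetak},
\begin{equation}
 P(\cN)=\sup_{n\ge1}\frac1nP^{(1)}(\cN^{\otimes n}),\qquad
 P^{(1)}(\cN)=\max\bigl[I(X:B)-I(X:E)\bigr].
 \label{eq:private}
\end{equation}
The maximum is over input ensembles with classical label $X$, and $B$ and $E$ belong to the receiver and the environment. One good ensemble proves $P(\cN)>0$, whereas a proof of $P(\cN)=0$ has to cover entangled inputs of every length. For a long time, the only available proof was antidegradability, in which the environment can prepare the receiver's state.

Zhu and Wang \cite{ZW} found a second proof. It suffices that the environment can estimate every receiver observable without bias and with no larger variance, through one linear map and in the presence of any reference. Such a map is a complete signed lift, also called a complete observable shadowing. They constructed one for a qutrit channel that is neither antidegradable nor PPT. Hirche \cite{Hirche} placed signed lifts in a hierarchy of channel orders,
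\begin{equation}
 \begin{gathered}
 \text{antidegradable}\ \Longrightarrow\ \text{complete signed lift}
 \ \Longrightarrow\ \cN^c\succeq^{\mathrm c}_{\chi^2_{\mathrm m}}\cN\\
 \Longrightarrow\ \cN^c\succeq^{\mathrm c}_{\mathrm{ln}}\cN
 \ \Longrightarrow\ P(\cN)=0,
 \end{gathered}
 \label{eq:hierarchy}
\end{equation}
where the two orders are the complete measured-$\chi^2$ and completely less-noisy orders. He also showed that lifts give the exact private-capacity threshold of the noisy Werner--Holevo qutrit family. The last implication in \eqref{eq:hierarchy} is strict, because some transpose-antidegradable channels are superactivated by erasure channels \cite{ZWact,GHE}. Wu \cite{Wu} has since relaxed the PPT criterion for zero quantum capacity, although his criterion does not force the private capacity to vanish.

In other families, antidegradability remains exact. Every non-antidegradable qubit channel and every non-antidegradable depolarizing channel has positive capacity with symmetric side channels \cite{Iyer}. Even the unassisted quantum capacity stays positive up to the antidegradable boundary for single-mode Gaussian channels, generalized amplitude damping, and independent bit and phase flips; see \cite{Ahmed} and the references there. It is therefore unclear whether signed lifts belong to special examples or describe how an ordinary noisy channel loses its privacy.

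\medskip
We answer this question for large channels with unstructured unitary errors. Fix a probability vector $(p_e)$ and consider
\begin{equation}
 \cN(\rho)=\sum_ep_eU_e\rho U_e^\dagger
 \label{eq:model}
\end{equation}
on $\mathbb C^d$. The $U_e$ are drawn independently from a unitary $1$-design and are then fixed and known to everyone. Random Pauli channels on many qubits are one instance. We describe the probability vector by its \emph{error spectrum}
\begin{equation}
 \mu_d=\sum_ep_e\,\delta_{x_e},\qquad x_e=\log_d\frac1{p_e},
 \label{eq:spectrum}
\end{equation}
and assume that $\mu_d$ converges weakly to a law $\mu$ on $[0,\infty]$ as $d\to\infty$. By compactness, this always holds along a subsequence. Theorem~\ref{thm:threshold} states that, with probability tending to one,
\begin{align}
 \mu[0,1-t]&<\mu(1+t,\infty]\quad\text{for all }t\in[0,1]
 &&\Longrightarrow\quad P(\cN)=0,\label{eq:Z}\\
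 \mu[0,1-t)&>\mu[1+t,\infty]\quad\text{for some }t\in[0,1)
 &&\Longrightarrow\quad P(\cN)\ge c_\mu\log d,\label{eq:P}
\end{align}
where $c_\mu>0$. The zero in \eqref{eq:Z} is exact and comes from a complete signed lift. The two conditions cover an open dense set of laws. On that set, the last four properties in \eqref{eq:hierarchy} coincide with high probability.

Antidegradability does not coincide with them. By Proposition~\ref{prop:antideg}, it sets in only when half of the probability lies on errors with $x_e\ge2$. For example, take $p_e\propto1/e$ for $1\le e\le d^L$. The private capacity vanishes at $L=2$, while the channel becomes antidegradable at $L=4$.

The condition \eqref{eq:P} has a simple meaning. Suppose that each message is sent as a maximally mixed state on a subspace of dimension $d^t$. The receiver can still tell the subspaces apart after errors with $x_e<1-t$, and the environment can do so after errors with $x_e>1+t$. The sender gains if the first event is more likely than the second for some $t$. The main point is the converse. When every choice of $t$ strictly loses, no other code succeeds at any blocklength, even with an antidegradable helper.

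To prove this, we pair each error of type $x$ with one of type $x'>2-x$. Theorem~\ref{thm:lift} turns such a pairing into a signed lift. That theorem is deterministic and applies to arbitrary channels. Let $\cR$ be the completely depolarizing channel, and let $\lambda(\cN_j)$ be the Hilbert--Schmidt contraction coefficient of a channel $\cN_j$, defined in \eqref{eq:lambda}. For symmetric weights $\pi_{jk}\ge0$ and $\delta>0$, the channel
\begin{equation}
 \delta\cR+\sum_{j,k}\pi_{jk}\cN_j
 \quad\text{has a complete signed lift if}\quad
 d_A\sum_{j,k}\pi_{jk}\lambda(\cN_j)\lambda(\cN_k)\le\delta.
 \label{eq:intro-lift}
\end{equation}

We also obtain rates. Let $Q$ denote the quantum capacity, $Q^{(1)}$ the single-use coherent information, and $\Qss$ the quantum capacity with symmetric side channels \cite{SSW}. Theorem~\ref{thm:rates} evaluates $Q^{(1)}$ and $P^{(1)}$ to leading order and shows that, for every $\mu$ and with high probability,
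\begin{equation}
 \Qss(\cN)=\max\bigl\{Q^{(1)}(\cN),\tfrac12P^{(1)}(\cN)\bigr\}+o(\log d).
 \label{eq:intro-qss}
\end{equation}
Thus the better of unassisted coding and the Smith--Yard protocol \cite{SY} is optimal to leading order. It follows that at least one of $Q$ and $P$ is single-letter to that order.

Several ingredients have precedents. Random mixed-unitary channels are approximately randomizing \cite{HLSW} and are quantum expanders \cite{Hastings}. Thresholds of order $d^2$ for partial transposition and extendibility of random states appear in \cite{Aubrun,Lancien}. The dependence of decoding on the exponent of the code dimension is central to \cite{HP}. Our conditions resemble the stochastic orders used for classical fading channels \cite{TY,LJ}. There, a coupling of the fading states makes the channel degraded. Here the coupling yields a signed lift even when no degrading map exists.

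Section~\ref{sec:lift} constructs the lift, and Section~\ref{sec:random} computes the output entropies of \eqref{eq:model} with an arbitrary reference. Section~\ref{sec:capacity} derives the rates and thresholds. Examples and open cases follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}. Two appendices contain the hypothesis-testing and random-matrix estimates.

\subsection{Notation and preliminaries}
Hilbert spaces are finite dimensional, $d_A=\dim A$, and $\log$ has base two. We use $\norm\cdot$ for vector and operator norms. The Hilbert--Schmidt norm is normalized, so that $\norm Y_2^2=\Tr(Y^\dagger Y)/d_A$ for $Y\in\cL(A)$. A \emph{test} is an operator $0\preceq T\preceq I$, and $\{Z>c\}$ denotes a spectral projector. Identities on untouched systems are omitted. The completely depolarizing channel from $A$ to $B$ is $\cR(\rho)=\Tr(\rho)I/d_B$.

A \emph{complete signed lift} of $\cN:A\to B$ is a linear Hermiticity-preserving map $\cJ:\cL(B)\to\cL(E)$ such that
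\begin{equation}
 (\cN^c)^\dagger\circ\cJ=\cN^\dagger,\qquad
 \Tr\cN^c(\rho)\cJ(Y)^2\le\Tr\cN(\rho)Y^2
 \label{eq:lift-def}
\end{equation}
for every reference $R$, state $\rho_{RA}$, and Hermitian $Y_{RB}$ \cite{ZW}. Its existence does not depend on the dilation. It implies $\cN^c\succeq^{\mathrm c}_{\mathrm{ln}}\cN$; see \cite{ZW} and \cite[Theorem~3.2]{Hirche}. This order tensorizes \cite[Lemma~3.1]{HRF}. Hence a channel with a complete signed lift satisfies
\begin{equation}
 P(\cN\otimes\cM)=Q(\cN\otimes\cM)=0
 \quad\text{whenever }\cM^c\succeq^{\mathrm c}_{\mathrm{ln}}\cM.
 \label{eq:stable}
\end{equation}
This includes all antidegradable $\cM$, so $P(\cN)=Q(\cN)=\Qss(\cN)=0$.

For a state on $RA$, put $\Delta(R)=S(B|R)-S(E|R)$, evaluated after the dilation of $\cN$. Then $Q^{(1)}$ is the maximum of $\Delta(\varnothing)$, and the private information of an ensemble is $\Delta(\varnothing)-\Delta(X)$. We use the following results of \cite[Lemma~1 and Theorem~2]{SSW} and \cite{SY}:
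\begin{equation}
 \Qss=\frac12\sup_{\rho_{RCA}}\bigl[\Delta(R)-\Delta(RC)\bigr],\qquad
 Q^{(1)}\le Q\le\Qss,\qquad P^{(1)}\le P\le2\Qss.
 \label{eq:qss}
\end{equation}

A unitary $1$-design is a distribution with $\EE\,U\rho U^\dagger=\cR(\rho)$ for all $\rho$. In \eqref{eq:model}, there are finitely many errors and all $p_e$ are positive. Both the probabilities and the design may depend on $d$, which tends to infinity along any sequence. ``With high probability'' means with probability tending to one.

\section{Signed lifts from paired channels}\label{sec:lift}
We first bound a block matrix formed from two channels. We then show that this matrix accounts for the entire excess variance of a suitable estimator.

\subsection{A bound for crossed products}
For a channel $\cN:A\to B$, define
\begin{equation}
 \lambda(\cN)=\max\{\norm{\cN^\dagger(Y)}_2:\ \Tr Y=0,\ \norm Y_2\le1\}.
 \label{eq:lambda}
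\end{equation}
In particular, $\lambda(\cR)=0$. Fix a Hermitian basis $F_0=I,F_1,\dots,F_{d_B^2-1}$ of $\cL(B)$ that is orthonormal for $\norm\cdot_2$.

\begin{lemma}[Crossed products]\label{lem:crossed}
For channels $\cM,\cN:A\to B$ and vectors $\psi_i\in A$,
\begin{equation}
 \sum_{l\ge1}\Bigl\lVert\sum_{i\ge1}\cM^\dagger(F_i)\cN^\dagger(F_l)\psi_i\Bigr\rVert^2
 \le\bigl[d_A\lambda(\cM)\lambda(\cN)\bigr]^2\sum_{i\ge1}\norm{\psi_i}^2.
 \label{eq:crossed}
\end{equation}
\end{lemma}
\begin{proof}
Let $(O_\alpha)$ be an orthonormal Hermitian basis of $\cL(A)$. For $i,l\ge1$, expand $\cM^\dagger(F_i)=\sum_\alpha s_{\alpha i}O_\alpha$ and $\cN^\dagger(F_l)=\sum_\beta t_{\beta l}O_\beta$. The matrices $s$ and $t$ have norms $\lambda(\cM)$ and $\lambda(\cN)$. Put
\[
 \varphi_\alpha=\sum_{i\ge1}s_{\alpha i}\psi_i,\qquad
 \chi_\beta=\sum_\alpha O_\alpha O_\beta\varphi_\alpha.
\]
The left-hand side of \eqref{eq:crossed} is $\sum_l\norm{\sum_\beta t_{\beta l}\chi_\beta}^2\le\lambda(\cN)^2\sum_\beta\norm{\chi_\beta}^2$. The identity $\sum_\beta O_\beta ZO_\beta=d_A\Tr(Z)I$ gives
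\[
 \sum_\beta\norm{\chi_\beta}^2
 =\sum_{\alpha,\alpha'}\Bigl\langle\varphi_{\alpha'},\sum_\beta O_\beta O_{\alpha'}O_\alpha O_\beta\,\varphi_\alpha\Bigr\rangle
 =d_A^2\sum_\alpha\norm{\varphi_\alpha}^2
 \le d_A^2\lambda(\cM)^2\sum_{i\ge1}\norm{\psi_i}^2.\qedhere
\]
\end{proof}
The order of the factors matters. With the opposite order, the norm can be as large as $(d_A^2-1)\lambda(\cM)\lambda(\cN)$, as happens for two identity channels.

\subsection{Construction of the lift}
On a branch where the receiver obtains $\cN_j$, the environment will reproduce the observable means of its partner $\cN_k$. It does so through coherences with a weak depolarizing branch. Products of two channel adjoints also occur in the Jordan product of \cite{GPS}, where positivity is required. We need only a second-moment bound.

\begin{theorem}[Pairing criterion]\label{thm:lift}
Let $\cN_j:A\to B$ be finitely many channels, let $\delta>0$, and let $\pi_{jk}=\pi_{kj}\ge0$ have sum $1-\delta$. If
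\begin{equation}
 d_A\sum_{j,k}\pi_{jk}\lambda(\cN_j)\lambda(\cN_k)\le\delta,
 \label{eq:pairing}
\end{equation}
then $\cN=\delta\cR+\sum_{j,k}\pi_{jk}\cN_j$ has a complete signed lift.
\end{theorem}
\begin{proof}
\emph{Dilation.} Let $V_j:A\to B\otimes E_j$ dilate $\cN_j$, and put $E'=\bigoplus_{j,k}E_j$. Let $\omega_0\in B\otimes\widetilde B$ be the standard maximally entangled unit vector, where $\widetilde B\cong B$. The vectors $\omega_l=(F_l\otimes I)\omega_0$ form an orthonormal basis. With $E_*=\widetilde B\otimes A$ and $E=E'\oplus E_*$, a dilation of $\cN$ is
\[
 V\psi=V'\psi\ \oplus\ \sqrt\delta\,\omega_0\otimes\psi,
 \qquad V'\psi=\bigoplus_{j,k}\sqrt{\pi_{jk}}\,V_j\psi.
\]

\emph{Estimator.} For $i\ge1$, define $W_i:A\to B\otimes E'$ and $K_i:E_*\to E'$ by
\[
 W_i\psi=\bigoplus_{j,k}\sqrt{\pi_{jk}}\,V_j\cN_k^\dagger(F_i)\psi,\qquad
 K_i(\ket b\otimes\psi)=\sqrt{d_B}\,(\bra b\otimes I)W_i\psi.
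\]
Then $(I_B\otimes K_i)(\omega_0\otimes\psi)=W_i\psi$. Taking inner products with $\omega_l\otimes\varphi$ shows that
\begin{equation}
 (I_B\otimes K_i^\dagger)V'\psi=\sum_{l\ge0}\omega_l\otimes c_{li}\psi,\qquad
 c_{li}=W_i^\dagger F_lV'=\sum_{j,k}\pi_{jk}\cN_k^\dagger(F_i)\cN_j^\dagger(F_l).
 \label{eq:cli}
\end{equation}
Since $\pi$ is symmetric and $\cR^\dagger(F_i)=0$, we have $c_{0i}=\cN^\dagger(F_i)$. On $E'\oplus E_*$, set $H_0=I$ and
\[
 H_i=\begin{pmatrix}0&\delta^{-1/2}K_i\\ \delta^{-1/2}K_i^\dagger&-\delta^{-1}I_{\widetilde B}\otimes\cN^\dagger(F_i)\end{pmatrix}\qquad(i\ge1).
\]
These operators are Hermitian, so $\cJ(F_i)=H_i$ defines a Hermiticity-preserving map. The lower diagonal block cancels the term $l=0$ in \eqref{eq:cli}, leaving
\begin{equation}
 H_iV\psi=W_i\psi\ \oplus\ \delta^{-1/2}\sum_{l\ge1}\omega_l\otimes c_{li}\psi\qquad(i\ge1).
 \label{eq:action}
\end{equation}
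Therefore $V^\dagger H_iV=V'^\dagger W_i=\cN^\dagger(F_i)$, which is the first condition in \eqref{eq:lift-def}.

\emph{Second moments.} Take arbitrary vectors $\psi_i\in A$ for $i\ge0$, and put $z_j=\sum_{i\ge0}\cN_j^\dagger(F_i)\psi_i$. By \eqref{eq:action},
\[
 \Bigl\lVert\sum_{i\ge0}H_iV\psi_i\Bigr\rVert^2
 =\sum_{j,k}\pi_{jk}\norm{z_k}^2+\delta\norm{\psi_0}^2
 +\frac1\delta\sum_{l\ge1}\Bigl\lVert\sum_{i\ge1}c_{li}\psi_i\Bigr\rVert^2.
\]
Lemma~\ref{lem:crossed}, the triangle inequality, and \eqref{eq:pairing} bound the norm of the block matrix $(c_{li})_{l,i\ge1}$ by $\delta$. The last term is thus at most $\delta\sum_{i\ge1}\norm{\psi_i}^2$. For the receiver,
\begin{align*}
 \Bigl\lVert\sum_{i\ge0}F_iV\psi_i\Bigr\rVert^2
 &=\sum_{j,k}\pi_{jk}\Bigl\lVert\sum_{i\ge0}F_iV_j\psi_i\Bigr\rVert^2+\delta\sum_{i\ge0}\norm{\psi_i}^2\\
 &\ge\sum_{j,k}\pi_{jk}\norm{z_j}^2+\delta\sum_{i\ge0}\norm{\psi_i}^2,
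\end{align*}
because $z_j=V_j^\dagger\sum_iF_iV_j\psi_i$. Symmetry of $\pi$ now gives
\begin{equation}
 \Bigl\lVert\sum_iH_iV\psi_i\Bigr\rVert^2\le\Bigl\lVert\sum_iF_iV\psi_i\Bigr\rVert^2.
 \label{eq:vector}
\end{equation}
Summing over a basis of $R$ extends \eqref{eq:vector} to $\psi_i\in R\otimes A$. For a Hermitian $Y=\sum_iY_i\otimes F_i$ and a pure input $\psi_{RA}$, the choice $\psi_i=Y_i\psi$ turns \eqref{eq:vector} into the second condition in \eqref{eq:lift-def}. Mixed inputs follow by linearity.
\end{proof}

A channel can also be paired with itself.
\begin{corollary}[Noisy expanders]\label{cor:expander}
Let $\cM:A\to B$ be a channel and $0<\delta\le1$. If $(1-\delta)d_A\lambda(\cM)^2\le\delta$, then $(1-\delta)\cM+\delta\cR$ has a complete signed lift and zero private capacity.
\end{corollary}

\section{Random channels}\label{sec:random}
From now on, $\cN$ is the channel \eqref{eq:model}, $d_A=d_B=d$, and $\mu_d\to\mu$. We split $\cN$ into expanders and determine how each one changes conditional entropy.

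\subsection{Layers}
Fix an integer $M\ge2$ and put $h=2/M$. For $0\le j\le M$, layer $j$ consists of the errors with $jh\le x_e<(j+1)h$. It has at most $d^{(j+1)h}$ elements. Layer $M+1$ consists of the errors with $x_e\ge2+h$. Let $m_j$ be the total probability of layer $j$, and let $\cN_j$ be the normalized mixture of its errors. Then $\cN=\sum_jm_j\cN_j$, where empty layers are omitted.

\begin{lemma}[Layer estimates]\label{lem:layers}
Fix $M$ and $\epsilon>0$. With high probability,
\begin{equation}
 m_j\lambda(\cN_j)^2\le d^{-jh+h/4}\qquad(0\le j\le M+1),
 \label{eq:expansion}
\end{equation}
and there is a channel $\cN'$ such that
\begin{equation}
 m_{M+1}\cN_{M+1}=(m_{M+1}-\epsilon)\cR+\epsilon\cN'.
 \label{eq:floor}
\end{equation}
\end{lemma}
Both statements follow from the matrix Bernstein inequality; see Appendix~\ref{app:random}. They are the only properties of the random errors used in Theorems~\ref{thm:rates} and~\ref{thm:threshold}.

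\subsection{Conditional spectra}
Let $\psi_{RAR'}$ purify $\rho_{RA}$. Measure the commuting observables $\rho_R$ and $\rho_{R'}$ on $\psi$, and call the outcomes $r$ and $r'$. Both are positive almost surely. The \emph{conditional spectrum} $y_R$ is the random variable $\tilde y=\log_d(r/r')$, truncated to $[-1,1]$. Up to an affine change of variable, $\tilde y$ is the Nussbaum--Szko{\l}a log-likelihood ratio \cite{NS} of $\rho_{RA}$ and $\rho_R\otimes I$.

The definition gives $\EE\tilde y=S(A|R)/\log d$ and $\EE d^{\tilde y}\le\Tr(\rho_R\otimes I)=d$. Exchanging $R$ and $R'$ negates $\tilde y$, so also $\EE d^{-\tilde y}\le d$. Hence $\Pr(|\tilde y|>1+v)\le2d^{-v}$, and truncation changes the mean by $O(1/\log d)$. Uniformly in $R$ and $\rho$, we obtain
\begin{equation}
 \EE y_R=\frac{S(A|R)+O(1)}{\log d},\qquad y_{R'}=-y_R\ \text{ in law}.
 \label{eq:duality}
\end{equation}
Write $f_R(u)=\Pr(y_R\le1-u)$. This function is nonincreasing, equals one for $u\le0$, and vanishes for $u>2$. Its integral over $[0,2]$ is $1-\EE y_R$.

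The next lemma is a version of the one-shot hypothesis-testing bounds of Li \cite{Li}; see also \cite{TH}. Its constants do not depend on $R$. We include a proof in Appendix~\ref{app:tests}.
\begin{lemma}[Tests and spectra]\label{lem:tests}
Put $\sigma=\rho_R\otimes I/d$, and let $u$ be real.
\begin{enumerate}
\item[(a)] Every test $T$ on $RA$ satisfies $\Tr\rho T\le f_R(u)+8(d^u\Tr\sigma T)^{1/2}$.
\item[(b)] Some test satisfies $\Tr\rho T\ge f_R(u)$ and $\Tr\sigma T\le d^{-u}$.
\end{enumerate}
\end{lemma}

It follows that enlarging the reference lowers the conditional spectrum, up to a vanishing error.
\begin{lemma}[Monotonicity]\label{lem:monotone}
For every state $\rho_{RCA}$, the variables $y_{RC}$ and $y_R$ can be coupled so that $\EE(y_{RC}-y_R)_+=o(1)$ as $d\to\infty$, uniformly in $R$, $C$, and $\rho$.
\end{lemma}
\begin{proof}
Fix $v>0$. Take the test of Lemma~\ref{lem:tests}(b) for $R$ at level $u$, and apply part (a) to it for $RC$ at level $u-v$. This gives $f_R(u)\le f_{RC}(u-v)+8d^{-v/2}$. Under the quantile coupling,
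\[
 \EE(y_{RC}-y_R)_+=\int_0^2\bigl(f_R(u)-f_{RC}(u)\bigr)_+\,du\le v+16d^{-v/2}.
\]
Choose $v=(\log d)^{-1/2}$.
\end{proof}

\subsection{Output entropies}
For $0\le t\le1$, define
\begin{equation}
 g(t)=\mu[0,1-t)-\mu(1+t,\infty],\qquad G(t)=\int_0^tg(v)\,dv,
 \label{eq:g}
\end{equation}
and extend $G$ to an odd function on $[-1,1]$. It is $1$-Lipschitz. The following formula holds simultaneously for all inputs, including those chosen after the errors are known.

\begin{proposition}[Entropy difference]\label{prop:entropy}
For every $\epsilon>0$, with high probability,
\begin{equation}
 \left|\frac{\Delta(R)}{\log d}-\EE G(y_R)\right|\le\epsilon
 \quad\text{for every finite }R\text{ and every state }\rho_{RA}.
 \label{eq:entropy}
\end{equation}
\end{proposition}
\begin{proof}
Fix $h=2/M$, assume \eqref{eq:expansion}, and put $\eta=d^{-h/4}$. Consider a layer with $m_j\ge d^{-h/2}$ and write $x=jh$, so that $\lambda(\cN_j)^2\le d^{-x+h}$. Let $f$ and $f'$ be the functions $f_R$ of $\rho$ and $\rho'=\cN_j(\rho)$. Both states have the same $\sigma=\rho_R\otimes I/d$. We claim that
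\begin{equation}
 f(u+x+2h)-9\eta\le f'(u)\le f(u+x-2h)+10\eta\qquad(u\ge h).
 \label{eq:shift}
\end{equation}

For the upper bound, take the test $T$ of Lemma~\ref{lem:tests}(b) for $\rho'$ at level $u$. Write $\cN_j^\dagger(T)=\cR(T)+Z$. Then $Z\preceq I$ and $\Tr\rho\,\cR(T)=\Tr\sigma T\le d^{-u}\le\eta$. The map $\id_R\otimes(\cN_j^\dagger-\cR)$ has norm $\lambda(\cN_j)$ on Hilbert--Schmidt space and commutes with right multiplication by $\sqrt{\rho_R}$. Hence
\[
 \Tr\sigma Z^2\le\lambda(\cN_j)^2\Tr\sigma T^2\le d^{-u-x+h}.
\]
The projector $\Pi=\{Z>\eta\}$ satisfies $Z\preceq\eta I+\Pi$ and $\Tr\sigma\Pi\le\eta^{-2}d^{-u-x+h}$. Lemma~\ref{lem:tests}(a) gives $\Tr\rho\Pi\le f(u+x-2h)+8\eta$. Adding the three contributions proves the upper bound.

The lower bound is trivial for $j=M+1$, since then $x>2$. For $j\le M$, take the test $T$ of part (b) for $\rho$ at level $u+x+2h$. Put $K=\sum_eU_eTU_e^\dagger$, summed over the layer, and $T'=K(K+\eta)^{-1}$. Operator monotonicity gives $T'\succeq U_eTU_e^\dagger/(1+\eta)$ for each error in the layer. Therefore
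\[
 \Tr\rho'T'\ge f(u+x+2h)-\eta,\qquad
 \Tr\sigma T'\le\eta^{-1}\Tr\sigma K\le\eta^{-1}d^{-u-h}.
\]
Part (a) for $\rho'$ at level $u$ completes the proof of \eqref{eq:shift}.

Integrating \eqref{eq:shift} gives $\int_0^2f'=\int_x^\infty f+O(h+\eta)$, and $\int_x^\infty f=\EE(1-y_R-x)_+$. By \eqref{eq:duality},
\[
 \frac{S(B|R)_{\rho'}}{\log d}=\EE\min\{1,x+y_R\}+O(h)+o(1).
\]
The layers with $m_j<d^{-h/2}$ have total probability $o(1)$, and every conditional output entropy is at most $\log d$ in modulus. Mixing the layers changes their average conditional entropy by at most $\log(M+2)$. The functions $x\mapsto\EE\min\{1,x+y_R\}$ are uniformly bounded, $1$-Lipschitz, and constant on $[2,\infty]$. Their integrals against $\mu_d$ therefore converge uniformly to those against $\mu$. Since $h$ was arbitrary,
\begin{equation}
 \frac{S(B|R)}{\log d}=\int\EE\min\{1,x+y_R\}\,d\mu(x)+o(1)
 \label{eq:receiver}
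\end{equation}
in probability, uniformly in $R$ and $\rho$.

Finally, let $R'$ purify $\rho_{RA}$. Purity gives $\Delta(R)=S(B|R)-S(B|R')-S(A|R)$. Apply \eqref{eq:receiver} to $R$ and $R'$, and use \eqref{eq:duality}. The resulting integrand is
\[
 \min\{1,x+y\}-\min\{1,x-y\}-y,\qquad y=y_R.
\]
It is odd in $y$. For $y>0$, its derivative is almost everywhere $\mathbf 1[x<1-y]-\mathbf 1[x>1+y]$. Its integral against $\mu$ is therefore $G(y)$.
\end{proof}

\section{Capacities and thresholds}\label{sec:capacity}
The entropy formula determines rates up to $o(\log d)$. The pairing criterion then gives exact vanishing.

\subsection{Communication rates}
Define
\begin{equation}
 r_Q=\max_{0\le t\le1}\int_0^tg,\qquad
 r_P=\max_{0\le a\le b\le1}\int_a^bg,\qquad
 r_+=\int_0^1\max\{g,0\}.
 \label{eq:rates-def}
\end{equation}

\begin{theorem}[Leading-order rates]\label{thm:rates}
For the random channel \eqref{eq:model} with $\mu_d\to\mu$, the following limits hold in probability:
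\begin{equation}
 \frac{Q^{(1)}(\cN)}{\log d}\to r_Q,\qquad
 \frac{P^{(1)}(\cN)}{\log d}\to r_P,\qquad
 \frac{\Qss(\cN)}{\log d}\to\max\Bigl\{r_Q,\frac{r_P}2\Bigr\}.
 \label{eq:rates}
\end{equation}
Moreover, $P(\cN)\le(r_++o(1))\log d$ with high probability. Consequently, $Q(\cN)/\log d\to r_Q$ if $r_P\le2r_Q$, and $P(\cN)/\log d\to r_P$ if $r_P\ge2r_Q$ or $r_P=r_+$.
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:entropy} throughout and measure entropies in units of $\log d$.

\emph{Single use.} A maximally mixed input on a subspace of dimension $k$ has $y_\varnothing=\log_dk$. Choosing $k=\lfloor d^t\rfloor$ gives coherent information $G(t)+o(1)$. Next take $\ell=\lfloor d^{b-a}\rfloor$ orthogonal subspaces of dimension $k=\lfloor d^a\rfloor$, and send their maximally mixed states with equal priors. Then $y_\varnothing=\log_d(k\ell)$ and $y_X=\log_dk$. The private information is $G(b)-G(a)+o(1)$.

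Conversely, $y_\varnothing\ge0$ for every input, and $y_X\ge0$ for every classical $X$. The first fact bounds the coherent information by $r_Q+o(1)$. Under the coupling of Lemma~\ref{lem:monotone},
\[
 \EE[G(y_\varnothing)-G(y_X)]\le r_P+\EE(y_X-y_\varnothing)_+=r_P+o(1).
\]
This proves the first two limits.

\emph{Symmetric assistance.} Let $-1\le a\le b\le1$. If $a$ and $b$ have the same sign, then $G(b)-G(a)\le r_P$, because $G$ is odd. If $a\le0\le b$, then $G(b)-G(a)=G(b)+G(-a)\le2r_Q$. Lemma~\ref{lem:monotone} thus gives
\[
 \Delta(R)-\Delta(RC)\le\max\{2r_Q,r_P\}+o(1)
\]
uniformly. Together with the lower bounds in \eqref{eq:qss}, this proves the third limit.

\emph{Regularized private information.} We telescope in both orders, as is done for the quantum capacity in \cite{LowNoise}. For an ensemble on $A^n$, put $R_i=B_{<i}E_{>i}$ and $\widehat R_i=E_{<i}B_{>i}$. Then
\begin{equation}
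 I(X:B^n)-I(X:E^n)=\frac12\sum_{i=1}^n
 \bigl[\Delta(R_i)-\Delta(R_iX)+\Delta(\widehat R_i)-\Delta(\widehat R_iX)\bigr],
 \label{eq:telescope}
\end{equation}
where the $i$th bracket refers to the input $A_i$. Fix $i$ and omit it from the notation. Let $G_+$ be the odd function with $G_+(t)=\int_0^t\max\{g,0\}$ for $t\ge0$. Both $G_+$ and $G_+-G$ are nondecreasing and $1$-Lipschitz. By Lemma~\ref{lem:monotone},
\[
 \Delta(R)-\Delta(RX)\le\EE G_+(y_R)-\EE G_+(y_{RX})+o(1)
 \le r_+-\EE G_+(y_{RX})+o(1).
\]
The same holds for $\widehat R$. The systems $R$ and $\widehat R$ are disjoint and $X$ is classical. We can therefore purify $RXA$ by a system that contains $\widehat R$ and a copy of $X$. Equation~\eqref{eq:duality} and Lemma~\ref{lem:monotone} give
\[
 \EE G_+(y_{\widehat RX})\ge\EE G_+(-y_{RX})-o(1)=-\EE G_+(y_{RX})-o(1).
\]
Each bracket in \eqref{eq:telescope} is thus at most $2r_++o(1)$, uniformly in $n$, $i$, and the ensemble. This proves the bound on $P$. The last assertions follow from \eqref{eq:qss}.
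\end{proof}
The condition $r_P=r_+$ holds whenever the set on which $g$ is positive is an interval.

\subsection{Zero private capacity}
We now prove the main result.

\begin{theorem}[Private-capacity threshold]\label{thm:threshold}
Let $\cN$ be the channel \eqref{eq:model}, with errors drawn independently from a unitary $1$-design, and suppose that $\mu_d\to\mu$.
\begin{enumerate}
\item[(i)] If $\mu[0,1-t]<\mu(1+t,\infty]$ for every $t\in[0,1]$, then with high probability $\cN$ has a complete signed lift. In that event, $P(\cN)=Q(\cN)=\Qss(\cN)=0$, and $P(\cN\otimes\cM)=0$ for every antidegradable $\cM$.
\item[(ii)] If $\mu[0,1-t)>\mu[1+t,\infty]$ for some $t\in[0,1)$, then $r_P>0$, and with high probability $P(\cN)\ge(r_P-o(1))\log d$.
\end{enumerate}
The laws satisfying \textup{(i)} or \textup{(ii)} form an open dense set in the weak topology.
\end{theorem}
\begin{proof}
Under the hypothesis of (ii), $g$ is positive on an interval immediately to the right of $t$. Thus $r_P>0$, and Theorem~\ref{thm:rates} applies. We turn to (i).

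\emph{A uniform margin.} There are $h,\epsilon>0$ such that
\begin{equation}
 \mu[0,1-t+h]+4\epsilon\le\mu(1+t+h,\infty]\qquad(0\le t\le1).
 \label{eq:margin}
\end{equation}
Otherwise, we could choose violations with $h,\epsilon\to0$ and with $t$ converging to some $t_*$. In the limit, they would give $\mu[0,1-t_*]\ge\mu(1+t_*,\infty]$. By decreasing $h$, we may assume that $h=2/M$. Apply \eqref{eq:margin} at the finitely many points $t=1-jh$. Weak convergence gives, for all large $d$,
\begin{equation}
 \sum_{k\le j}m_k+3\epsilon\le\sum_{k\ge M+1-j}m_k\qquad(0\le j\le M/2).
 \label{eq:hall}
\end{equation}
In particular, $m_{M+1}\ge3\epsilon$.

\emph{Pairing the layers.} Assume the conclusions of Lemma~\ref{lem:layers}. In \eqref{eq:floor}, absorb $\epsilon\cN'$ into layer $0$ and set aside a further term $\epsilon\cR$. This gives
\[
 \cN=\epsilon\cR+\sum_{j=0}^{M+1}\widetilde m_j\widetilde\cN_j,\qquad
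 \widetilde m_0=m_0+\epsilon,\quad \widetilde m_{M+1}=m_{M+1}-2\epsilon,\quad\widetilde\cN_{M+1}=\cR,
\]
with layers $1,\dots,M$ unchanged. By \eqref{eq:hall},
\begin{equation}
 \sum_{k\le j}\widetilde m_k\le\sum_{k\ge M+1-j}\widetilde m_k\qquad(0\le j\le M/2).
 \label{eq:hall2}
\end{equation}
Divide $[0,1-\epsilon]$ into consecutive intervals $J_0,\dots,J_{M+1}$ of lengths $\widetilde m_j$. Let $\pi_{jk}$ be the length of the set of $u\in J_j$ with $1-\epsilon-u\in J_k$. These weights are symmetric and have marginals $\widetilde m_j$. For $j\le M/2$, inequality \eqref{eq:hall2} shows that $\pi_{jk}>0$ forces $k\ge M+1-j$. Any pair with $j+k\le M$ has an index at most $M/2$. Hence $\pi$ is supported on pairs with $j+k\ge M+1$.

A pair containing the index $M+1$ contributes nothing to \eqref{eq:pairing}, because $\lambda(\cR)=0$. Every other pair in the support has $1\le j,k\le M$. For such a pair, $\pi_{jk}\le\sqrt{m_jm_k}$ and \eqref{eq:expansion} give
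\[
 d\,\pi_{jk}\lambda(\cN_j)\lambda(\cN_k)\le d^{1-(j+k)h/2+h/4}\le d^{-h/4}.
\]
The sum in \eqref{eq:pairing} is at most $M^2d^{-h/4}$, which is smaller than $\epsilon$ for large $d$. Theorem~\ref{thm:lift} supplies the lift, and \eqref{eq:stable} gives the remaining claims in (i).

\emph{Openness and density.} Condition (ii) is open by the portmanteau theorem. If $\mu$ satisfies (i), every nearby law $\nu$ satisfies $\nu[0,1-t+h]<\nu(1+t+h,\infty]$ at the points $t=1-jh$, by \eqref{eq:margin}. Every point of $[0,1]$ is within $h$ of one of these, so $\nu$ satisfies (i). Finally, suppose that $\mu$ fails (ii). Shift it to the right by any positive amount and mix it with any positive mass at $\infty$. The resulting law satisfies (i).
\end{proof}

In case (i), the complementary channel also has exactly single-letter capacities, $P(\cN^c)=Q(\cN^c)=Q^{(1)}(\cN^c)$, by \cite[Proposition~3.6]{Hirche}. In case (ii), \eqref{eq:qss} gives $\Qss(\cN)>0$. The same boundary is therefore the threshold for $\Qss$.

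\subsection{Antidegradability and partial transposition}
The older criteria have different thresholds. Distances below are trace distances between normalized Choi states.

\begin{proposition}[Antidegradability threshold]\label{prop:antideg}
In the setting of Theorem~\ref{thm:threshold}, fix $\epsilon>0$. With high probability, $\cN$ has distance at least $\mu[0,2)-1/2-\epsilon$ from every antidegradable channel, and at least $\mu[0,2)-\epsilon$ from every PPT channel. If $\mu(2,\infty]>1/2$, then $\cN$ is antidegradable with high probability.
\end{proposition}
\begin{proof}
A channel is antidegradable exactly when its Choi state has a symmetric extension \cite{ML}. If $\mu(2,\infty]>1/2$, then \eqref{eq:floor}, with small enough parameters, gives $\cN=(\cM+\cR)/2$ for a channel $\cM$. Sending the output of $\cM$ to one of two receivers at random provides the extension.

For the distance bounds, fix $h,\eta>0$ and let $\cS=\{e:x_e<2-h\}$. Let $\phi_e$ be the Choi state of $U_e$, and put
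\[
 W=\sum_{e\in\cS}\phi_e,\qquad T=W(W+\eta)^{-1}.
\]
Appendix~\ref{app:random} proves that
\begin{equation}
 \norm{W^\Gamma}\to0,\qquad\norm{W_{AB}^{1/2}W_{AB'}^{1/2}}\to0
 \label{eq:overlap}
\end{equation}
in probability, where $\Gamma$ is partial transposition. Operator monotonicity gives $T\succeq\phi_e/(1+\eta)$ for $e\in\cS$. The Choi state of $\cN$ thus passes $T$ with probability at least $\mu_d[0,2-h)/(1+\eta)$.

A PPT state $\tau$ has $\Tr\tau T\le\eta^{-1}\Tr\tau^\Gamma W^\Gamma\le\eta^{-1}\norm{W^\Gamma}=o(1)$. A state with a symmetric extension has
\[
 2\Tr\tau T\le\norm{T_{AB}+T_{AB'}}\le1+\norm{T_{AB}^{1/2}T_{AB'}^{1/2}}
 \le1+\eta^{-1}\norm{W_{AB}^{1/2}W_{AB'}^{1/2}}=1+o(1).
\]
The second inequality follows by comparing the two Gram matrices of the row $(T_{AB}^{1/2},T_{AB'}^{1/2})$. Taking $h$ and $\eta$ small proves both bounds.
\end{proof}
Transpose-antidegradable channels are PPT, so they are also excluded when $\mu[0,2)>0$.

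\section{Examples}\label{sec:examples}
All conclusions in this section hold with high probability as $d\to\infty$, for fixed parameters. They apply equally to Haar, Clifford, and Pauli errors.

\begin{example}[Equiprobable errors with background noise]
Give total probability $1-c$ to $\lceil d^x\rceil$ equiprobable errors, and total probability $c$ to $d^3$ further equiprobable errors, where $0<c<1/2$. Then $\mu=(1-c)\delta_x+c\delta_3$. For $x<1$, both $P$ and $Q$ equal $[(1-2c)(1-x)+o(1)]\log d$. For $x>1$, both are exactly zero. Throughout $1<x<2$, the channel is neither antidegradable nor PPT. Thus the capacities vanish at about $d$ main errors, whereas antidegradability needs about $d^2$.
\end{example}

\begin{example}[A power law]
Let $p_e\propto1/e$ for $1\le e\le d^L$. Then $\mu$ is uniform on $[0,L]$. For $0<L<2$, we have $g\ge0$ and $r_Q=r_P=r_+=1-L/2$. Hence $P$, $Q$, and $\Qss$ all equal $(1-L/2+o(1))\log d$. For $L>2$, condition \eqref{eq:Z} reads $1-t<L-1-t$, so all three vanish exactly. The channel is antidegradable for $L>4$ and is not antidegradable for $L<4$. It is not PPT for any $L$.
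\end{example}

\begin{example}[Three error scales]
Take one error of probability $a$, about $d^{3/2}$ equiprobable errors of total probability $b$, and $d^3$ equiprobable errors of total probability $c$, with $a,b,c>0$. Then $\mu=a\delta_0+b\delta_{3/2}+c\delta_3$, and
\[
 P(\cN)=0\quad\text{if }a<c,\qquad P(\cN)>0\quad\text{if }a>c.
\]
The middle errors do not affect this threshold, even when they carry almost all the probability. Antidegradability requires $c\ge1/2$. Here $g=a-b-c$ on $(0,1/2)$ and $g=a-c$ on $(1/2,1)$. For $c<a\le c+b/2$, Theorem~\ref{thm:rates} gives
\[
 \frac{Q^{(1)}(\cN)}{\log d}\to0,\qquad
 \frac{\Qss(\cN)}{\log d}\to\frac{a-c}4,\qquad
 \frac{P(\cN)}{\log d}\to\frac{a-c}2.
\]
\end{example}

\section{Discussion}\label{sec:discussion}
For large random mixed-unitary channels, and away from a nowhere dense set of limit spectra, zero private capacity is equivalent with high probability to the existence of a complete signed lift. The condition compares the error spectrum with its reflection about $x=1$. A single use detects positive private capacity whenever it is present. The channels in the zero region cannot be superactivated by antidegradable helpers or by each other, although many of them are at constant distance from all antidegradable and PPT channels.

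Our results leave three questions open. First, Theorem~\ref{thm:threshold} does not decide exact vanishing for the remaining spectra. These include $\mu=\delta_x$ with $1\le x\le2$, where Theorem~\ref{thm:rates} gives only $o(\log d)$ bounds. Any fixed amount of background noise moves the range $x>1$ into the zero region, but our lift needs that noise.

Second, we have not found the threshold of the unassisted quantum capacity. It vanishes under \eqref{eq:Z} and is positive when $r_Q>0$. The region $r_Q=0<r_P$ is unresolved, and Theorem~\ref{thm:rates} leaves a gap in the rate whenever $r_P>2r_Q$.

Third, the private rate is not determined when $r_P<2r_Q$ and $r_P<r_+$. In that case, the receiver has an advantage on several separated intervals of $t$. A single use can exploit only one interval to leading order, and it remains to be seen whether entangled inputs can combine them.

\appendix
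\section{Tests and conditional spectra}\label{app:tests}
We prove Lemma~\ref{lem:tests}. For $u\le0$, part (a) is trivial and $T=I$ gives (b). For $u>2$, part (a) follows from $\rho\preceq d^2\sigma$, and $T=0$ gives (b). Let $0<u\le2$ and $\gamma=d^u$. Write $\rho=\sum_aw_a\ket a\bra a$ with $w_a>0$, and put $Q_a=\{\sigma\le w_a/\gamma\}$. The nonzero eigenvalues of $\rho_{R'}$ are the $w_a$, so
\[
 f_R(u)=\sum_aw_a\bra aQ_a\ket a.
\]

For (b), we use Li's test \cite{Li}, the projector $T$ onto the span of the vectors $Q_a\ket a$. It satisfies $\bra aT\ket a\ge\bra aQ_a\ket a$, and hence $\Tr\rho T\ge f_R(u)$. Orthonormalize these vectors in order of increasing $w_a$. The ranges of the $Q_a$ are nested, so the vector added at step $a$, if any, lies in the range of $Q_a$. It contributes at most $w_a/\gamma$ to $\Tr\sigma T$. Summing gives $\Tr\sigma T\le1/\gamma$.

For (a), let $P_k=\{2^{-k-1}<\rho\le2^{-k}\}$ and $\Pi_k=\{\sigma>2^{-k-1}/\gamma\}$ for $k\ge0$. Put $\xi=\sum_k\Pi_kP_k\psi$, where $\psi$ purifies $\rho$. The vectors $P_k\psi$ have orthogonal supports on $R'$. Consequently,
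\begin{align*}
 \norm{\psi-\xi}^2&=\sum_k\Tr(I-\Pi_k)P_k\rho\le f_R(u),\\
 \Tr_{R'}\ket\xi\bra\xi&=\sum_k\Pi_kP_k\rho\,\Pi_k\preceq\sum_k2^{-k}\Pi_k\preceq4\gamma\sigma.
\end{align*}
The last step sums a geometric series in each eigenspace of $\sigma$. With $z=\gamma\Tr\sigma T$, the triangle inequality gives $\norm{T^{1/2}\psi}\le\sqrt{f_R(u)}+2\sqrt z$. Squaring proves (a) for $z\le1$, and the claim is trivial for $z>1$.

\section{Random-matrix estimates}\label{app:random}
We use the matrix Bernstein inequality in expectation \cite[Theorem~6.1.1]{Tropp}. Let $Y_e$ be independent centered $n\times n$ matrices with $\norm{Y_e}\le b$. If $\sum_e\EE Y_eY_e^\dagger$ and $\sum_e\EE Y_e^\dagger Y_e$ both have norm at most $v$, then
\begin{equation}
 \EE\Bigl\lVert\sum_eY_e\Bigr\rVert\le\sqrt{2v\ln(2n)}+\tfrac13b\ln(2n).
 \label{eq:bernstein}
\end{equation}

\subsection{Layer estimates}
We prove Lemma~\ref{lem:layers}. Regard $Y_e=p_e(U_e\,\cdot\,U_e^\dagger-\cR)$ as a $d^2\times d^2$ matrix. It is centered by the design property and has norm at most $p_e$. The sum over layer $j$ has norm $m_j\lambda(\cN_j)$. Over that layer, $\sum_ep_e^2\le m_jd^{-jh}$. We may therefore take $v=b^2=m_jd^{-jh}$ in \eqref{eq:bernstein}, which gives
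\[
 \EE\,m_j\lambda(\cN_j)=O(\log d)\sqrt{m_jd^{-jh}}.
\]
Markov's inequality and a union bound over the $M+2$ layers prove \eqref{eq:expansion}.

For \eqref{eq:floor}, apply \eqref{eq:bernstein} to $p_e(\phi_e-I/d^2)$ over the last layer. Since $\phi_e$ is a projector with mean $I/d^2$, we may take $b=d^{-2-h}$ and $v=d^{-4-h}$. The expected norm of the sum is $o(d^{-2})$. With high probability, $\sum_ep_e\phi_e\succeq(m_{M+1}-\epsilon)I/d^2$. The difference is the Choi state of a channel multiplied by $\epsilon$, which proves \eqref{eq:floor}.

\subsection{Overlap estimates}
We prove \eqref{eq:overlap}. Put $s=|\cS|\le d^{2-h}$; we may assume $s\ge1$. The operators $\phi_e$ and $\phi_e^\Gamma$ both have mean $I/d^2$, and their norms are $1$ and $1/d$. In both cases, \eqref{eq:bernstein} applies with $v=s/d^2$. It gives
\begin{equation}
 \EE\norm W=O(\log d),\qquad\EE\norm{W^\Gamma}=O(d^{-h/2}\log d).
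 \label{eq:W}
\end{equation}

Write $\phi_e=\ket{u_e}\bra{u_e}$ with $\ket{u_e}=(I\otimes U_e)\omega_0$. Then $W_{AB}=C_1C_1^\dagger$ and $W_{AB'}=C_2C_2^\dagger$, where
\[
 C_1(\ket e\otimes\chi)=\ket{u_e}_{AB}\otimes\chi_{B'},\qquad
 C_2(\ket e\otimes\chi)=\ket{u_e}_{AB'}\otimes\chi_B.
\]
Contracting the system $A$ gives
\[
 \norm{W_{AB}^{1/2}W_{AB'}^{1/2}}=\norm{C_1^\dagger C_2}=\frac{\norm Z}d,\qquad
 Z=\sum_{e,f\in\cS}\ket e\bra f\otimes U_fU_e^\dagger.
\]
For $\cT\subseteq\cS$, let $Z_\cT$ retain the terms with $e\in\cT$ and $f\notin\cT$. Averaging over a uniformly random subset gives $Z=I+4\,\EE_\cT Z_\cT$. Fix $\cT$ and put $K=\sum_{e\in\cT}\ket e\otimes U_e^\dagger$. Then
\[
 Z_\cT Z_\cT^\dagger=\sum_{f\in\cS\setminus\cT}(I\otimes U_f)KK^\dagger(I\otimes U_f^\dagger).
\]
Condition on the errors in $\cT$. The summands are now independent and positive, with norm at most $s$. Each has mean $\Lambda\otimes I$, where $\Lambda$ is the Gram matrix of $(u_e)_{e\in\cT}$, and $\norm\Lambda\le\norm W$. After centering, \eqref{eq:bernstein} applies with $b=s$, $v=s^2\norm\Lambda$, and $n\le d^3$. Together with \eqref{eq:W}, it gives $\EE\norm{Z_\cT}^2=O(s\log d)$, uniformly in $\cT$. Hence
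\[
 \EE\norm Z/d=O\bigl(d^{-h/2}\sqrt{\log d}\bigr).
\]
Markov's inequality completes the proof of \eqref{eq:overlap}.

\end{document}
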